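# Convergence of Median Polish

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tukey's median polish fits an additive model to a table by repeatedly subtracting row and column medians. It is known to stop when the data are rational and the low median is used. To our knowledge, it has remained open whether it converges with the ordinary median, which averages the two middle entries. We prove that it does, for all real data, any number of factors, any pattern of missing or repeated observations, and any order of updates. Our proof of a geometric rate adapts part of Kar and Swenson's analysis of networked $K$-means. For two-way tables, the corrections decay at the optimal order $1/t$ with a polynomial constant, convergence is eventually geometric, and low-median polish stops on all real data. All three properties fail for three-way tables. In particular, median polish on a $3\times3\times3$ table can carry out Euclid's algorithm.

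## 1 Introduction

Median polish (Tukey, 1977; Emerson and Hoaglin, 1983) is a standard outlier-resistant method for splitting a table into row effects, column effects and residuals. It is the summarization step of the RMA method for gene expression arrays (Irizarry et al., 2003) and the detrending step of median-polish kriging (Cressie, 1986). It is also applied to tables with more factors (Cook, 1985). Its output is meant to be the limit of an iteration, so the first question is whether this limit exists.

Each step minimizes the sum of absolute residuals over one effect. That alone does not give convergence, because a row of even length can have a whole interval of minimizers. For example, subtracting the lower middle entry from rows and the upper middle entry from columns produces the cycle
$$\begin{pmatrix}0&-1\\-1&0\end{pmatrix}\to\begin{pmatrix}1&0\\0&1\end{pmatrix}\to\begin{pmatrix}0&-1\\-1&0\end{pmatrix}.$$
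Tukey's rule takes the midpoint of the interval. It too can move the fit without lowering the cost.

One step of our analysis comes from distributed clustering. Kar and Swenson (2019) analyze a networked $K$-means algorithm in which each agent makes a discrete assignment and then takes an averaging step. Their analysis allows ties and has three ingredients:

- a two-term objective, with one term weighted by $1/\rho$, that decreases at every move;
- the finiteness of the set of assignments, which eventually excludes those that do not support a fixed point;
- the stability of fixed points in the maximum norm.

Two-way median polish has the same form. Rows and columns are agents on a bipartite graph, and each agent sorts its observations and then averages the middle two. We carry the last two ingredients over to this setting to prove the geometric rate (Section 8.2).

**Main Contributions.**

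1. We construct objectives $Q^\rho$ for which the ordinary median is the unique coordinate minimizer, already at $\rho=2$. It follows that median polish converges on every layout, with summable corrections (Theorem 1).

2. For a two-way table $y$ with at most $M$ rows and at most $M$ columns, the corrections in half-sweep $t$ are at most $50M\|y\|_1/t$. Convergence is eventually geometric. It is finite if the low median is used or all rows and columns have odd length (Theorem 2).

3. For three-way tables, convergence can be arbitrarily slow, and exponentially many sweeps may be needed to meet a fixed tolerance (Theorem 3).

**Related Work.** The closest result is due to Siegel (1983). He replaced the median by the low median and proved that the modified two-way procedure stops on rational data. He also showed that the number of steps is unbounded for tables of bounded size. Fink (1988) records finite termination for commensurable data, and handles arbitrary real data with an augmented algorithm. Kemperman (1984) proved convergence of the analogous $\ell_p$ polish for $p>1$, and determined the table shapes for which an end product of median polish must be a best $\ell_1$ fit. We know of no earlier convergence proof for the ordinary median, and no termination proof for incommensurable data.

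Bounded orbits of maps that are nonexpansive in the maximum norm approach periodic orbits (Lemmens and Nussbaum, 2012). This applies to two-way polish, but it does not exclude cycles.

The second term of our objective puts geometric weights on sorted values. This device comes from transfer schemes for cooperative games (Stearns, 1968; Maschler and Peleg, 1976). Voráček and Werner (2024) used it to prove convergence of a coordinate method for maxima of affine functions. They also showed that a midpoint rule can cycle on general piecewise-affine convex functions. Median polish is an instance of their convergent method in the special case where every row and column is half positive and half negative. For two-way tables that case is $\ell_\infty$ matrix balancing (see Schulman and Sinclair, 2017). In general the residuals change sign, and our objective controls both kinds of step at once.

The backward random walk in Section 8.1 is in the spirit of tug-of-war (Peres et al., 2009). The use of polyhedral error bounds in Section 8.2 follows Robinson (1981) and Luo and Tseng (1993).

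**Organization.** Sections 2 and 3 give notation and state the problem. Section 4 defines the objective, Section 5 collects the results, and Section 6 works through an example. Sections 7, 8 and 9 prove Theorems 1, 2 and 3.

## 2 Notation

For a list $z$ with sorted entries $z_{(1)}\le\dots\le z_{(n)}$, put
$$\operatorname{lo}z=z_{(\lceil n/2\rceil)},\qquad \operatorname{hi}z=z_{(\lfloor n/2\rfloor+1)},\qquad \operatorname{med}z=\tfrac12(\operatorname{lo}z+\operatorname{hi}z).$$
These functions commute with adding a constant and are 1-Lipschitz in the maximum norm. Also $\operatorname{med}(-z)=-\operatorname{med}z$.

No entry lies strictly between $\operatorname{lo}z$ and $\operatorname{hi}z$. The function $c\mapsto\sum_e|z_e-c|$ is constant on $[\operatorname{lo}z,\operatorname{hi}z]$. Its slope is at most $-1$ to the left of this interval and at least $1$ to the right.

We write $c_+=\max(c,0)$. The indicator vector of a set $S$ is $\mathbf 1_S$, and $r_S$ is the restriction of a vector $r$ to $S$.

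## 3 Problem Formulation and Preliminaries

### 3.1 Median Polish

The data are a vector $y\in\mathbb R^E$, indexed by a set $E$ of $N$ observations. A *layout* is a finite indexed family of nonempty subsets of $E$, called *lines*.

The procedure starts with residuals $r=y$ and with every line having *effect* zero. To *polish* a line $S$, it computes the *correction* $\mu=\operatorname{med}r_S$, adds $\mu$ to the effect of $S$, and sets
$$r\leftarrow r-\mu\mathbf 1_S. \tag{1}$$
*Low-median polish* uses $\mu=\operatorname{lo}r_S$ instead. Unless we say otherwise, the ordinary median is meant. The procedure *terminates* if only finitely many corrections are nonzero.

In a *two-way* layout the lines form two partitions of $E$, the rows and the columns. A *three-way* layout has a third partition, the layers. A *cell* is an intersection of one line from each partition. Cells may be empty or contain several observations. A *sweep* polishes all rows, then all columns, and then all layers if there are any.

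### 3.2 Two-Way Polish as a Networked Algorithm

Regard the rows and columns as the vertex set $V$ of a bipartite multigraph whose edges are the observations. Let $x_i$ be the effect of row $i$, and let $x_j$ be *minus* the effect of column $j$. An observation $e$ in row $i$ and column $j$ has residual $r_e=y_e-x_i+x_j$.

For an edge $e$ joining $v$ to $u$, define the residual as seen from $v$ by
$$\xi_{v,e}=\pm r_e=x_u-x_v\pm y_e, \tag{2}$$
with the plus sign if $v$ is a row and the minus sign if $v$ is a column. Polishing $v$ is then the update
$$x_v\leftarrow x_v+\operatorname{med}_e\xi_{v,e}=\operatorname{med}_e(x_u\pm y_e). \tag{3}$$
For low-median polish, replace med by lo at rows and by hi at columns. Under either rule, the sweep map $T:\mathbb R^V\to\mathbb R^V$ satisfies
$$\|Tx-Tx'\|_\infty\le\|x-x'\|_\infty. \tag{4}$$

*Half-sweep* $t\ge1$ polishes the set $V_t$, which consists of the rows for odd $t$ and the columns for even $t$. We write $x(t)$ and $r(t)$ for the state after it. The largest absolute correction it makes is $\delta_t$.

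## 4 A Generalized Polishing Objective

Let $|r|_{(1)}\le\dots\le|r|_{(N)}$ be the sorted absolute residuals. For $\rho\ge2$ define
$$Q^\rho(r)=\|r\|_1-\frac1\rho\Psi(r),\qquad \Psi(r)=\sum_{j=1}^N2^{-j}|r|_{(j)}. \tag{5}$$
The second term rewards moving the smallest residuals away from zero, as the midpoint rule does. For low-median polish we use (5) with $\Psi(r)=\frac1N\sum_er_e$.

In both cases $\Psi(0)=0$ and $\Psi$ is 1-Lipschitz in the maximum norm. Hence
$$0\le Q^\rho(r)\le2\|r\|_1,\qquad |Q^\rho(r)-Q^\rho(r')|\le2\|r-r'\|_1. \tag{6}$$

Lemma 5 will show that step (1) is the unique minimizer of $Q^\rho$ in the direction $\mathbf 1_S$. So for every finite $\rho\ge2$, the coordinatewise minima of $Q^\rho$ are exactly the tables on which all corrections vanish.

## 5 Main Results

The first theorem needs no assumption on the layout, the data or the order of updates.

**Theorem 1.** *Take any layout, any $y\in\mathbb R^E$ and any sequence of lines. The corrections $\mu_1,\mu_2,\dots$ of median polish satisfy*
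$$\sum_{k\ge1}|\mu_k|\le2^{N+2}\|y\|_1.$$
*The effects converge, and the residuals converge to a table $\breve r$. Every line that is polished infinitely often has median zero in $\breve r$. The same holds with low medians throughout.*

For two-way layouts, the network structure gives much more.

**Theorem 2.** *Apply sweeps of median polish to a two-way layout with at most $M$ rows and at most $M$ columns.*

*(i) For all $t\ge1$, $\ \delta_t\le50M\|y\|_1/t$.*

*(ii) There is $\gamma<1$, depending only on the layout, such that for every $y$ we have $\|r(t)-\breve r\|_\infty\le C_y\gamma^t$ for some constant $C_y$.*

*(iii) If all lines have odd size, the procedure terminates for every real $y$. Low-median polish terminates for every real $y$, whatever the sizes of the lines.*

None of these three statements survives the addition of a third factor.

**Theorem 3.** *Apply sweeps of median polish to three-way layouts.*

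*(i) On the $3\times3\times3$ table (7) below, the procedure does not terminate for any irrational $\theta\in(0,1)$. For every positive sequence $\varepsilon_k\to0$, there is such a $\theta$ for which the residual table after $k$ sweeps is at $\ell_1$ distance more than $\varepsilon_k$ from its limit for infinitely many $k$.*

*(ii) For every $n\ge1$ there are a layout with $N=22n+27$ observations and data with $\|y\|_1=O(n^2)$ such that each of the first $2^n-1$ sweeps makes a correction of absolute value at least $1$.*

### 5.1 Discussion

**Sharpness.** By Theorem 3(ii), the factor in Theorem 1 must be exponential in $N$.

The order $1/t$ in Theorem 2(i) is optimal. Take the $2\times2$ layout with cells
$$\begin{pmatrix}\{0,\,1/n\}&\{1\}\\ \{-1\}&\{0,\,0\}\end{pmatrix}.$$
In each of the first $n$ sweeps, the first row has correction $1/n$ and the first column has correction $-1/n$. Thus $\delta_{2n}=1/n$, while $\|y\|_1\le3$.

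Geometric convergence in Theorem 2(ii) cannot be improved to termination. Take a $3\times3$ table with its diagonal missing, and let $y_{ij}=c_j$ with $c=(1,0,-1)$. After the first half-sweep the residuals are $c_j+c_i/2$. Every two further half-sweeps divide them by $4$.

**Recentering the Effects.** Implementations often polish the tables of effects as well, moving their medians into lower-order terms. This does not change the residuals, and the recentered effects also converge (Remark 6).

**Quality of the Limit.** The limit need not be a best $\ell_1$ fit (Kemperman, 1984). Our results concern its existence and the speed at which it is approached.

## 6 Illustrative Example

For $0<\theta<1$, consider the table $y_{ijl}$ whose layers $l=1,2,3$ are
$$\begin{pmatrix}\theta&0&5\\-5&5&-5\\5&-5&-5\end{pmatrix},\quad
\begin{pmatrix}-5&1-\theta&-5\\0&5&5\\5&-5&-5\end{pmatrix},\quad
\begin{pmatrix}5&-5&5\\-5&0&0\\5&0&0\end{pmatrix}. \tag{7}$$
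Row $i$ consists of the nine entries with first index $i$, and similarly for columns and layers. All lines have odd size, so the two median rules agree.

**Proposition 4.** *Let $(p_k,q_k)$ be the residuals $(r_{111},r_{122})$ after $k$ sweeps. Then*
$$(p_{k+1},q_{k+1})=\big(\min(p_k,q_k),\,|p_k-q_k|\big). \tag{8}$$
*In sweep $k+1$, row 1 has correction $\min(p_k,q_k)$. All effects stay in $[-1,1]$. The effects of rows 2 and 3, columns 2 and 3, and layer 3 stay zero.*

Thus one sweep performs one step of the subtractive Euclidean algorithm.

*Proof.* Call the entries that start at $\pm5$ *large*. Suppose a sweep starts with
$$(r_{111},r_{121},r_{122},r_{212})=(p,0,q,0),\qquad p,q\ge0,\quad p+q\le1,$$
and with the four zeros of layer 3 intact. Suppose also that the large entries keep their signs and have absolute value at least $2$. Put $m=\min(p,q)$. When each line is polished, its contents are as follows.

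| Line | Large negative | Other entries | Large positive | Median |
|---|---|---|---|---|
| row 1 | 3 | $0,\ p,\ q$ | 3 | $m$ |
| row 2 | 3 | $0,\ 0,\ 0$ | 3 | $0$ |
| row 3 | 4 | $0,\ 0$ | 3 | $0$ |
| column 1 | 3 | $0,\ p-m$ | 4 | $p-m$ |
| column 2 | 3 | $-m,\ 0,\ 0,\ q-m$ | 2 | $0$ |
| column 3 | 4 | $0,\ 0$ | 3 | $0$ |
| layer 1 | 4 | $-m,\ 0$ | 3 | $-m$ |
| layer 2 | 4 | $m-p,\ q-m$ | 3 | $m-p$ |
| layer 3 | 2 | $0,\ 0,\ 0,\ 0$ | 3 | $0$ |

The sweep ends with $(r_{111},r_{121},r_{122},r_{212})=(m,0,|p-q|,0)$ and leaves the four zeros intact.

The number $m$ is the decrease of $p+q$ over the sweep, and $p-m$ is the decrease of $p$. The corrections therefore telescope, so every effect stays in $[-1,1]$. Each entry is then within $3$ of its initial value. This maintains the hypothesis on the large entries at every step, and the claim follows by induction. ∎

## 7 Convergence of Median Polish

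The following cost improvement lemma is linear in the size of the step. This is what makes the corrections summable.

**Lemma 5.** *Let $\rho\ge2$, let $S$ be a line, and let $\mu$ be its correction at $r$, under either rule. For every $c\in\mathbb R$,*
$$Q^\rho(r-c\mathbf 1_S)\ge Q^\rho(r-\mu\mathbf 1_S)+\frac{2^{-N}}{\rho}|c-\mu|.$$

*Proof.* The function $f(c)=Q^\rho(r-c\mathbf 1_S)$ is continuous and piecewise affine. It suffices to show that its slope is at most $-2^{-N}/\rho$ to the left of $\mu$ and at least $2^{-N}/\rho$ to the right. Write $L=\operatorname{lo}r_S$ and $U=\operatorname{hi}r_S$.

For $c<L$, the $\ell_1$ term has slope at most $-1$ and $\Psi$ has slope in $[-1,1]$. Under both rules, $f$ therefore has slope at most $-1/2$ there.

*Low median.* Here $\mu=L$. For $c>L$, the $\ell_1$ term is nondecreasing, and $-\Psi/\rho$ has slope $|S|/(\rho N)\ge2^{-N}/\rho$.

*Ordinary median.* Since $Q^\rho$ is even and med is odd, it suffices to treat $c<\mu$. Only the range $L<c<\mu$ remains. There the $\ell_1$ term is constant, and each absolute residual is an affine function of $c$:

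- If $e\notin S$, it has slope $0$.
- If $e\in S$ and $r_e\le L$, it has slope $+1$. The smallest of these equals $c-L$.
- If $e\in S$ and $r_e\ge U$, it has slope $-1$ and is at least $U-c>c-L$.

Split $(L,\mu)$ into finitely many intervals, on each of which a single ordering sorts these $N$ affine functions. On such an interval, let $j$ be the lowest rank held by an element of $S$. By the list above, that element has slope $+1$. Hence $\Psi$ has slope at least
$$2^{-j}-\sum_{i=j+1}^N2^{-i}=2^{-N},$$
and $f$ has slope at most $-2^{-N}/\rho$. ∎

From now on we fix $\rho=2$, write $Q$ for $Q^\rho$, and put $\kappa=2^{-N-1}$. Taking $c=0$ in Lemma 5 gives
$$Q(r-\mu\mathbf 1_S)\le Q(r)-\kappa|\mu|. \tag{9}$$

**Proof of Theorem 1.** Summing (9) and using (6) gives $\kappa\sum_k|\mu_k|\le2\|y\|_1$, which is the stated bound. In step $k$, every effect and every residual changes by at most $|\mu_k|$. Hence they all converge. A line has median zero just after it is polished, and the median is continuous. This proves the assertion about $\breve r$. The same argument applies to the low median. ∎

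**Remark 6.** Suppose that between steps the table receives perturbations whose $\ell_1$ norms have finite sum $P$. By (6) and (9), $\kappa\sum_k|\mu_k|\le2\|y\|_1+2P$, so the procedure still converges. A table of effects that is itself being polished is of this kind, since it receives the summable corrections from the tables of higher order.

## 8 Two-Way Layouts

### 8.1 The Size of the Corrections

This subsection uses the ordinary median. Put $\Lambda=\|y\|_1$. For $v\in V_t$ define the signed correction and the half-width of the median interval by
$$d_t(v)=x_v(t)-x_v(t-1),\qquad w_t(v)=\tfrac12\big(\operatorname{hi}_e\xi_{v,e}(t-1)-\operatorname{lo}_e\xi_{v,e}(t-1)\big).$$
The two middle values of $\xi_{v,\cdot}$ are $d_t(v)\pm w_t(v)$ just before $v$ is polished, and $\pm w_t(v)$ just after.

Let $g_t=\|r(t-1)\|_1-\|r(t)\|_1\ge0$, so that $\sum_tg_t\le\Lambda$. The facts in Section 2 give, for $v\in V_t$,
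$$|r_e(t)|\ge w_t(v)\quad\text{for every edge $e$ at }v, \tag{10}$$
$$\big(|d_t(v)|-w_t(v)\big)_+\le g_t,\qquad |d_t(v)|+w_t(v)\le\Lambda. \tag{11}$$
Indeed, the first left-hand side in (11) is the distance from $0$ to the median interval. The second is the absolute value of an entry of $r(t-1)$.

The next lemma traces each correction to two corrections in the preceding half-sweep.

**Lemma 7.** *Let $t\ge3$ and $v\in V_t$, and write $d=d_t(v)$ and $w=w_t(v)$. There are $u^+,u^-\in V_{t-1}$, possibly equal, and numbers $h\in\mathbb R$ and $\eta^+,\eta^-\ge0$ such that*
$$d_{t-1}(u^\pm)=d\pm h+\eta^\pm,\qquad w_{t-1}(u^\pm)\le|w\pm d|+\eta^\pm.$$

*Proof.* For the $n$ edges at $v$, write $\xi_e=\xi_{v,e}(t-2)$ and $\xi'_e=\xi_{v,e}(t-1)$. If $e$ joins $v$ to $u$, then (2) and (10) give
$$\xi'_e-\xi_e=d_{t-1}(u),\qquad |\xi'_e|\ge w_{t-1}(u). \tag{12}$$
The middle values of $\xi$ are $\pm w_0$, where $w_0=w_{t-2}(v)$. Those of $\xi'$ are $d\pm w$.

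For any rank $k$, at least $k$ edges have $\xi_e\le\xi_{(k)}$, and at least $n-k+1$ edges have $\xi'_e\ge\xi'_{(k)}$. Some edge therefore has both properties. Applying this to the two middle ranks gives edges $e^\pm$ with
$$\xi_{e^\pm}\le\pm w_0,\qquad \xi'_{e^\pm}\ge d\pm w.$$
Let $u^\pm$ be their other endpoints. Put $h=w-w_0$ and
$$\eta^\pm=\big[\xi'_{e^\pm}-(d\pm w)\big]+\big[\pm w_0-\xi_{e^\pm}\big].$$
Both brackets are nonnegative. We have $\xi'_{e^\pm}-\xi_{e^\pm}=d\pm h+\eta^\pm$ and $|\xi'_{e^\pm}|\le|d\pm w|+\eta^\pm$. Now apply (12). ∎

Averaging the two equalities gives $d\le\delta_{t-1}$. Replacing $y$ by $-y$ negates all corrections and preserves all half-widths. Hence
$$\delta_2\ge\delta_3\ge\delta_4\ge\cdots. \tag{13}$$

**Lemma 8.** *For $2\le s<n$, we have $(n-s)\,\delta_n^2\le10M\Lambda\,\delta_s$.*

*Proof.* After negating $y$ if necessary, choose $v_n\in V_n$ with $d_n(v_n)=\delta_n$. Fix the objects of Lemma 7 for every pair $(t,v)$.

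Define a random walk backward in time. For $t=n,n-1,\dots,s+1$, draw an independent fair sign $\sigma_t$, and let $v_{t-1}$ be the vertex $u^{\sigma_t}$ belonging to $(t,v_t)$. Let $\eta_t$ be the corresponding number $\eta^{\sigma_t}$. Write $D_t=d_t(v_t)$ and $W_t=w_t(v_t)$.

Lemma 7 gives $\mathbb E D_{t-1}=\mathbb E D_t+\mathbb E\eta_t$. With (11), this yields
$$\mathbb E D_t\ge\delta_n,\qquad \sum_{t=s+1}^n\mathbb E\eta_t=\mathbb E D_s-\delta_n\le\Lambda. \tag{14}$$

Since $|z|=z+2(-z)_+$, Lemma 7 also gives
$$W_{t-1}\le W_t+\sigma_tD_t+B_t,\qquad B_t:=\eta_t+2(-W_t-\sigma_tD_t)_+\ge0.$$
Given $v_t$, the second term of $B_t$ has mean $(|D_t|-W_t)_+$, which is at most $g_t$. Thus
$$\sum_{t=s+1}^n\mathbb E B_t\le2\Lambda. \tag{15}$$

Now run an independent copy of the walk from $v_n$, marked by primes, and put $Y_t=\min(W_t,W'_t)$. Then
$$Y_{t-1}\le\min\big(W_t+\sigma_tD_t,\ W'_t+\sigma'_tD'_t\big)+B_t+B'_t.$$
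Condition on $(v_t,v'_t)$. By concavity, the minimum on the right has mean at most $Y_t$. If $v_t=v'_t$, its mean is exactly $Y_t-|D_t|/2$. Writing $P_t(v)=\Pr(v_t=v)$, we obtain
$$\mathbb E Y_{t-1}\le\mathbb E Y_t-\frac12Z_t+2\,\mathbb E B_t,\qquad Z_t:=\sum_{v\in V_t}P_t(v)^2|d_t(v)|.$$
Sum over $t$, using $Y_s\ge0$, $Y_n\le\Lambda$ and (15). The result is $\sum_{t=s+1}^nZ_t\le10\Lambda$.

Finally, (14), the Cauchy–Schwarz inequality and (13) give, for $s<t\le n$,
$$\delta_n^2\le\Big(\sum_{v\in V_t}P_t(v)|d_t(v)|\Big)^2\le Z_t\sum_{v\in V_t}|d_t(v)|\le Z_tM\delta_s.$$
Summing over $t$ proves the lemma. ∎

**Proof of Theorem 2(i).** We use induction on $t$. For $t\le3$, the bound follows from $\delta_t\le\Lambda$. For $t\ge4$, take $s=\lfloor t/2\rfloor\ge2$, so that $s(t-s)\ge t^2/5$. Lemma 8 and the induction hypothesis give
$$\delta_t^2\le\frac{10M\Lambda}{t-s}\cdot\frac{50M\Lambda}{s}\le\Big(\frac{50M\Lambda}{t}\Big)^2.\qquad∎$$

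### 8.2 Local Stability and Termination

By Theorem 1, $x(t)$ converges to some $\breve x$. Put $z_k=x(2k)$, so that $z_{k+1}=Tz_k$.

We use the error bound of Hoffman (1952) in the following form. For matrices $A$ and $C$ there is a constant $H$ with this property: if the system $Az\le b,\ Cz=c$ is solvable and $Ax\le b$, then some solution $z$ satisfies $\|x-z\|_\infty\le H\|Cx-c\|_\infty$. The constant does not depend on $b$ or $c$.

The next lemma is a quantitative version of Kar and Swenson's local stability argument.

**Lemma 9.** *There is $H\ge1$, depending only on the layout, such that for all sufficiently large $k$,*
$$\|z_k-\breve x\|_\infty\le2H\|z_{k+1}-z_k\|_\infty.$$

*Proof.* An *assignment* $\pi$ specifies an ordering of the observations in each line. Let $X_\pi$ be the set of $x$ such that, in the sweep starting from $x$, every line is sorted by $\pi$ at the moment it is polished. Ties are allowed. These finitely many sets cover $\mathbb R^V$.

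Once $\pi$ is fixed, every median in the sweep is linear in $(x,y)$. Hence
$$X_\pi=\{x:A_\pi x\le b_\pi\},\qquad Tx-x=C_\pi x-c_\pi\quad\text{on }X_\pi,$$
where $A_\pi$ and $C_\pi$ do not depend on $y$. Let $H\ge1$ bound the Hoffman constants of all these pairs of matrices.

*Claim.* For large $k$, every $X_\pi$ that contains $z_k$ contains a fixed point of $T$.

Suppose $X_\pi$ is nonempty and contains no fixed point. Minimizing $\|C_\pi x-c_\pi\|_\infty$ over $X_\pi$ is a linear program, so the minimum is attained and is positive. Since $Tz_k-z_k\to0$, we have $z_k\notin X_\pi$ for large $k$. There are finitely many assignments, so the claim follows.

For large $k$, Hoffman's bound now gives a fixed point $z$ with $\|z_k-z\|_\infty\le H\|z_{k+1}-z_k\|_\infty$. By (4), no later iterate is farther from $z$ than $z_k$ is. The same is then true of $\breve x$, and the triangle inequality finishes the proof. ∎

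**Proof of Theorem 2(ii).** Let $\Delta_k=Q(r(2k))-Q(\breve r)\ge0$. Each residual involves two effects. For large $k$, (6), Lemma 9 and (9) therefore give
$$\Delta_k\le4N\|z_k-\breve x\|_\infty\le8NH\|z_{k+1}-z_k\|_\infty\le\frac{8NH}{\kappa}(\Delta_k-\Delta_{k+1}).$$
Thus $\Delta_{k+1}\le\gamma^2\Delta_k$, where $\gamma^2=1-\kappa/(8NH)$.

By (9), the absolute corrections made after sweep $k$ sum to at most $\Delta_k/\kappa$. So $\|r(t)-\breve r\|_\infty\le\Delta_k/\kappa$ for all $t\ge2k$, and the assertion follows. ∎

**Proof of Theorem 2(iii).** In both cases, each correction equals an entry of the line being polished. So every $v\in V_t$ has an incident edge $e$ with $r_e(t)=0$.

Since $r(t)\to\breve r$, there is $t_0$ such that for $t>t_0$, the equality $r_e(t)=0$ forces $\breve r_e=0$. If such an edge joins $v\in V_t$ to $u$, then (2) gives
$$x_v(t)-\breve x_v=x_u(t)-\breve x_u=x_u(t-1)-\breve x_u.$$
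After time $t_0$, each update thus copies one coordinate of the error vector $x-\breve x$ into another. All coordinates of this vector stay in the finite set of values they took at time $t_0$. They tend to zero, so they are eventually zero. ∎

## 9 Three-Way Layouts

### 9.1 Arbitrarily Slow Convergence

**Proof of Theorem 3(i).** Let $\theta$ be irrational. By (8), $p_k$ and $q_k$ stay positive and have irrational ratio. Row 1 therefore has a nonzero correction in every sweep.

By Theorem 1, these corrections $p_{k+1}$ tend to $0$ and $q_k$ converges. If the limit of $q_k$ were positive, then (8) would make $p_k$ eventually a positive constant, which is impossible. So $(p_k,q_k)\to(0,0)$. The $\ell_1$ distance to the limit after $k$ sweeps is thus at least $F_k(\theta):=p_k+q_k$.

Each $F_k$ is continuous on $(0,1)$. It is positive, because $F_{k+1}=\max(p_k,q_k)$. If $\theta$ is rational with denominator $b$, then $F_k(\theta)$ is a multiple of $1/b$, so $F_k(\theta)\ge1/b$ for all $k$.

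It follows that, for every $n$, the set
$$\{\theta\in(0,1):F_k(\theta)>\varepsilon_k\text{ for some }k\ge n\}$$
is open and contains every rational in $(0,1)$. By Baire's theorem, the intersection of these sets contains an irrational number. ∎

### 9.2 Exponentially Many Large Corrections

**Proof of Theorem 3(ii).** Start from table (7) with $\theta=2^{-n}$. We write $u(k)$ for the effect of a line $u$ after $k$ sweeps. By Proposition 4, the effect of row 1 is $k2^{-n}$ for $0\le k\le2^n-1$. We add lines that apply the tent map $n$ times to this slowly moving effect.

*Gates.* A *gate* is a new row, column or layer, together with a list of cells in it. The other two indices of each cell must be previously existing lines. Each listed cell $\omega$ has an offset $m_\omega\in[-3,3]$. The $g$-th gate places two observations, $m_\omega+50g$ and $m_\omega-50g$, in each of its cells. Let $s_\omega$ be the current sum of the effects of the other two lines through $\omega$.

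*Claim.* As long as all effects lie in $[-4,4]$, the original lines evolve as in Proposition 4, and polishing a gate sets its effect to
$$\tfrac12\Big(\max_\omega(m_\omega-s_\omega)+\min_\omega(m_\omega-s_\omega)\Big). \tag{16}$$

Under this bound, the original residuals have absolute value at most $17$, and those of gate $g$ lie within $15$ of $\pm50g$. On any line, the observations added by later gates therefore come in pairs, with one above and one below all of the line's own observations. They do not alter its median.

A gate's own residuals are half positive and half negative. Their median is the average of the smallest positive one and the largest negative one. This equals (16) minus the gate's current effect, which proves the claim.

We build two blocks from gates. Offsets are zero unless stated otherwise. Recall that row 3, column 3 and layer 3 always have effect zero.

*Doubling.* Given a row $u$, add three gates:

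- a column $b$ with the cell $(u,b,3)$;
- a layer $c$ with the cell $(u,3,c)$;
- a row $u'$ with the cell $(u',b,c)$.

By (16), $b(k)=c(k)=-u(k)$ and $u'(k+1)=2u(k)$ for all $k\ge0$.

*Folding.* Given a row $u$, add three gates:

- a column $b$ with the cell $(u,b,3)$;
- a layer $c$ with the cell $(3,b,c)$;
- a row $u'$ with the cells $(u',b,3)$, $(u',3,c)$ and $(u',3,3)$, whose offsets are $-1$, $-1$ and $3$.

Then $b(k)=-u(k)$ and $c(k)=u(k)$. The three numbers in (16) are $u(k)-1$, $-u(k)-1$ and $3$. Provided $|u(k)|\le4$, this gives $u'(k+1)=1-|u(k)|/2$.

*The chain.* A *stage* consists of two doublings followed by a folding. It uses $22$ observations and applies $\tau(z)=1-2|z|$ with a delay of three sweeps. If its input stays in $[-1,1]$, then all its effects stay in $[-4,4]$ and its output stays in $[-1,1]$.

Attach $n$ stages in series to row 1. By induction on the steps, the hypothesis of the claim always holds. After sweep $3n+k$, the last row has effect $\tau^n(k2^{-n})$, for $0\le k\le2^n-1$.

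For an integer $j$ and $i\ge1$,
$$\tau\Big(\frac j{2^i}\Big)=\frac{2^{i-1}-|j|}{2^{i-1}}.$$
So $\tau$ takes numerators of opposite parity to numerators of opposite parity. Hence $\tau^n(k2^{-n})$ is an integer whose parity alternates with $k$. The last row therefore has a correction of absolute value at least $1$ in each of the sweeps $3n+1,\dots,3n+2^n-1$.

There are $22n+27$ observations, each of size $O(n)$. Take as data the residual table after $3n$ sweeps. Its $\ell_1$ norm is $O(n^2)$, since polishing never increases that norm. ∎

## 10 Conclusions

Median polish is exact coordinate descent on the objective $Q^\rho$, and it converges on every layout. With two factors it is also a networked averaging algorithm. This gives a polynomial bound on the number of sweeps needed to meet a tolerance, an eventual geometric rate, and termination for odd lines or low medians. With three factors, none of these conclusions holds in general.

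We do not know whether the factor $M$ in Theorem 2(i) can be removed. It would also be of interest to determine how slowly the ordinary median polish of a fixed rational three-way table can converge, since the examples in Theorem 3(i) use irrational data.

## Appendix A

**Glossary of Notation.**

- $y$, $r$, $\breve r$: data, residuals and limiting residuals
- $N$: number of observations
- $M$: bound on the numbers of rows and of columns
- $\Lambda$: the norm $\|y\|_1$
- $Q^\rho$, $\Psi$: the objective (5) and its second term; $Q$ is the case $\rho=2$
- $\kappa=2^{-N-1}$: the descent constant in (9)
- $x$, $\xi_{v,e}$, $T$: signed effects, signed residuals and the two-way sweep map
- $V_t$, $\delta_t$: lines polished in half-sweep $t$, and its largest absolute correction
- $d_t(v)$, $w_t(v)$: signed correction and half-width of the median interval at $v$

## References

N. R. Cook. Three-way analyses. In D. C. Hoaglin, F. Mosteller and J. W. Tukey, editors, *Exploring Data Tables, Trends, and Shapes*. Wiley, 1985.

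N. Cressie. Kriging nonstationary data. *Journal of the American Statistical Association*, 81, 1986.

J. D. Emerson and D. C. Hoaglin. Analysis of two-way tables by medians. In D. C. Hoaglin, F. Mosteller and J. W. Tukey, editors, *Understanding Robust and Exploratory Data Analysis*. Wiley, 1983.

A. M. Fink. How to polish off median polish. *SIAM Journal on Scientific and Statistical Computing*, 9, 1988.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.

R. A. Irizarry et al. Exploration, normalization, and summaries of high density oligonucleotide array probe level data. *Biostatistics*, 4, 2003.

S. Kar and B. Swenson. Clustering with distributed data. arXiv:1901.00214, 2019.

J. H. B. Kemperman. Least absolute value and median polish. In *Inequalities in Statistics and Probability*, IMS Lecture Notes–Monograph Series 5, 1984.

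B. Lemmens and R. Nussbaum. *Nonlinear Perron–Frobenius Theory*. Cambridge University Press, 2012.

Z.-Q. Luo and P. Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. *Annals of Operations Research*, 46, 1993.

M. Maschler and B. Peleg. Stable sets and stable points of set-valued dynamic systems with applications to game theory. *SIAM Journal on Control and Optimization*, 14, 1976.

Y. Peres, O. Schramm, S. Sheffield and D. B. Wilson. Tug-of-war and the infinity Laplacian. *Journal of the American Mathematical Society*, 22, 2009.

S. M. Robinson. Some continuity properties of polyhedral multifunctions. *Mathematical Programming Study*, 14, 1981.

L. J. Schulman and A. Sinclair. Analysis of a classical matrix preconditioning algorithm. *Journal of the ACM*, 64, 2017.

A. F. Siegel. Low median and least absolute residual analysis of two-way tables. *Journal of the American Statistical Association*, 78, 1983.

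R. E. Stearns. Convergent transfer schemes for $N$-person games. *Transactions of the American Mathematical Society*, 134, 1968.

J. W. Tukey. *Exploratory Data Analysis*. Addison-Wesley, 1977.

V. Voráček and T. Werner. Convergence of some convex message passing algorithms to a fixed point. In *International Conference on Machine Learning*, 2024.
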